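\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\glin}{\gamma_{\rm lin}}
\newcommand{\gnl}{\gamma_{\rm nl}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\LARGE Unmatched Uncertainties in Linear Parameter-Varying Systems:\\ An Infinite Gap Between Linear and Nonlinear Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gain-scheduled controllers for linear parameter-varying (LPV) systems are almost always linear in the signals they process. This paper determines how much that restriction can cost. We give an affine LPV plant of order 11 on which static Lipschitz state feedback makes the induced $\mathcal L_p$ gain from an unmatched disturbance to the output arbitrarily small, for every $1<p\le\infty$. On the same plant, every linear controller with finite state and input gains has output gain above a positive constant, for each positive parameter rate bound and each finite parameter preview. The result covers both the $\mathcal L_2$ gain and the peak-to-peak gain. We also prove a converse for all LPV plants with Lipschitz data and a stabilizing baseline feedback. For $p=1$ the gap is bounded. For $p>1$, if the optimal linear gain is positive, a small output gain forces a large state gain, at a rate that the example attains. Finally, for $p>1$ and a class of plants in which a stable LPV system drives a bank of integrators, the optimal nonlinear gain equals that of the worst single-output projection. It is approached by scheduling on the direction of the integrator state.
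\end{abstract}

\section{Introduction}

The {\em linear parameter-varying} (LPV) framework is the standard route to gain-scheduled controllers with guarantees over a whole operating envelope \cite{RS}. Its synthesis methods minimize a bound on an induced gain, usually the $\mathcal L_2$ gain, over controllers that are themselves linear along each parameter trajectory \cite{Wu,AA,LD}. Much effort has gone into reducing the conservatism of the bounds. The restriction to linear controllers has received less attention.

That restriction also governs the treatment of {\em unmatched uncertainties} (UUs) in $\mathcal L_1$ adaptive control. For square, minimum-phase, linear time-invariant (LTI) plants, their effect on the output can be removed by inversion \cite{Xargay}. Having no LPV inverse at their disposal, Zhao, Snyder, Hovakimyan and Cao \cite{Zhao} pass the estimated UU through a linear LPV mapping that minimizes a bound on the peak-to-peak gain (PPG). Linear PPG minimization is also used in \cite{Tao}. The error bound of \cite{Zhao} contains a term that neither faster adaptation nor a wider filter removes. One would like to know whether the best such term is a limitation of the plant or of linear compensation.

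{\em For LTI plants}, nonlinear controllers cannot lower the optimal $\mathcal L_2$ gain \cite{KP}. The same holds for state feedback on a time-varying plant known in advance \cite{BB}. For worst-case bounded disturbances, linear or affine policies are optimal in special cases \cite{DS,BIP}, while Stoorvogel \cite{Stoorvogel} showed that nonlinear control can strictly improve the PPG. {\em When the parameter is not measured}, nonlinear feedback may be needed even for stabilization \cite{Petersen,BM,SHW}, but these examples depend on the plant being hidden from the controller. {\em When the parameter is measured}, stabilization by linear switching compensators is characterized in \cite{BMM}, and set-valued methods produce nonlinear controllers for bounded disturbances \cite{SX}. In this last setting, we know of no earlier result that bounds the performance lost through linearity or shows it to be unbounded.

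\underline{\it Statement of Contributions.}
We compare the optimal induced $\mathcal L_p$ gains $\glin$ and $\gnl$ of linear and of arbitrary controllers, for rate-bounded parameters measured with at most a finite preview.
\begin{enumerate}
\item We exhibit one plant with $\gnl=0<\glin$ for all $1<p\le\infty$ (Theorem~\ref{thm:gap}). Thus almost disturbance decoupling \cite{Willems} can be solvable for an LPV plant without being solvable by any linear controller. The nonlinear controller is static and measures only the state. The linear ones may have any order and may measure the disturbance.
\item For every plant with Lipschitz data and a stabilizing baseline, we bound $\glin$ in terms of the output gain $\gamma$ and state gain $M$ of an arbitrary controller (Theorem~\ref{thm:converse}). For $p\ge2$ the bound is $\glin^3\le c\,\gamma M$. The resulting trade-off between $\gamma$ and $M$ is sharp for each $p>1$, and $p=1$ is the only exponent with a bounded gap.
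\item For the integrator cascades of Section~\ref{sec:arch} and $p>1$, we reduce $\gnl$ exactly to single-output problems and give an architecture that approaches it (Theorem~\ref{thm:direction}).
\end{enumerate}

Several ingredients have precedents. Acting on the direction of an accumulated error is the idea of Blackwell's approachability theorem \cite{Blackwell}, and making increments orthogonal to a running sum also underlies Uchiyama's construction \cite{Uchiyama}. The example is built on a matrix space that is not reflexive in the sense of \cite{Larson}. The converse uses superposition of closed-loop responses, as in \cite{BP}, and the Rademacher projection of Banach space theory.

Section~\ref{sec:problem} defines the controller classes, and Section~\ref{sec:prelim} collects three lemmas. The nonlinear controllers are described in Section~\ref{sec:control} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:application} draws consequences for robust adaptive control.

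Throughout, $\|\cdot\|$ is the Euclidean norm or the spectral norm, and $\|\cdot\|_p$ is the $\mathcal L_p[0,\infty)$ norm of a signal or the $\ell_p$ norm of a sequence. The $e_i$ are coordinate vectors, $\mathbb S_0$ is the two-dimensional space of symmetric $2\times2$ matrices with zero trace, and
\[
J\triangleq\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad
\kappa\triangleq\min\Big\{1-\frac1p,\ \frac12\Big\}.
\]
The letter $c$ denotes positive constants that may change from line to line. They may depend on the plant, the baseline and the rate bound, but not on $p$, the preview, the signals or any design parameter.

\section{Problem Statement}\label{sec:problem}

Consider the plant
\begin{equation}\label{eq:plant}
\dot x=A(\theta)x+B(\theta)u+E(\theta)w,\qquad y=C(\theta)x,\qquad x(0)=0,
\end{equation}
where $u$ is the total control input and $w(t)\in\R^q$ is the value of the uncertainty, treated as a disturbance. It is unmatched if $B^\top E=0$.

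\begin{assumption}\label{as:theta}
(Parameter dependence) The matrices in \eqref{eq:plant} are Lipschitz on a compact box $\Theta$. The parameter trajectories are all Lipschitz functions $\theta:[0,\infty)\to\Theta$ with $|\dot\theta_i|\le\nu$, for a given $\nu>0$.
\end{assumption}

\begin{assumption}\label{as:baseline}
(Baseline) There is a Lipschitz gain $K_x(\theta)$ such that $\dot x=A_m(\theta)x$, with $A_m\triangleq A+BK_x$, is exponentially stable uniformly over the parameter trajectories.
\end{assumption}

\begin{remark}
Assumption~\ref{as:baseline} follows from the Lyapunov inequality in \cite[Assumption~6]{Zhao}.
\end{remark}

Fix $p\in[1,\infty]$ and a preview length $H\in[0,\infty)$. Ordinary gain scheduling is the case $H=0$.

\begin{definition}
A {\em controller} assigns an input $u$ to every parameter trajectory and every $w\in\mathcal L_p$, in such a way that $u|_{[0,t]}$ is determined by $w|_{[0,t]}$ and $\theta|_{[0,t+H]}$ for each $t$. Its {\em gain} to a signal $s$ is the least $g$ such that $\|s\|_p\le g\|w\|_p$ for all $\theta$ and $w$. The controller is {\em admissible} if its gains to $x$ and $u$ are finite. It is {\em linear} if $w\mapsto u$ is linear for each $\theta$.
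\end{definition}

We write $\gamma$ and $M$ for the gains to $y$ and $x$. For $p=\infty$, $\gamma$ is the PPG. Let $\gnl$ be the infimum of $\gamma$ over all admissible controllers, and $\glin$ the infimum over the linear ones. The baseline shows that $\gnl\le\glin\le c$. Our aim is to {\em determine how much smaller than $\glin$ the value $\gnl$ can be, and what a controller must pay to go below $\glin$.}

\begin{remark}
The linear class contains the closed-loop map of every well-posed linear state or output feedback started from rest. Sampled-data and infinite-dimensional controllers are included, as are controllers that use the whole history of $\theta$ and $\dot\theta$. No Lyapunov certificate is required.
\end{remark}

\section{Preliminaries and Basic Lemmas}\label{sec:prelim}

For $h\in(0,1]$, call the intervals $[jh,(j+1)h)$ {\em cells}. Let $\bar w$ be zero on the first cell and, on each later cell, equal to the mean of $w$ over the preceding one. Then $\|\bar w\|_p\le\|w\|_p$, and the value of $\bar w$ on a cell is known when the cell begins.

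\begin{lemma}\label{lem:average}
Under Assumptions~\ref{as:theta} and~\ref{as:baseline}, the solution of $\dot e=A_me+d+E(w-\bar w)$, $e(0)=0$, satisfies $\|e\|_p\le c(\|d\|_p+h\|w\|_p)$.
\end{lemma}
\begin{proof}
Extend $w$ by zero to negative times, and let $G(t)=\int_0^t(w-\bar w)$. On the cell with index $j$,
\[
G(t)=\Big(1-\frac{t-jh}{h}\Big)\int_{(j-1)h}^{jh}w+\int_{jh}^tw .
\]
Thus $\|G(t)\|\le\int_{t-2h}^t\|w\|$ and $\|G\|_p\le2h\|w\|_p$. Moreover,
\[
\tfrac{d}{dt}(e-EG)=A_m(e-EG)+d+(A_mE-\dot E)G .
\]
Since $\dot E$ is bounded, Assumption~\ref{as:baseline} and Young's inequality give the claim.
\end{proof}

The next lemma is a discounted $\ell_p$ form of Blackwell's estimate \cite{Blackwell}.

\begin{lemma}\label{lem:recursion}
Let $0<\epsilon<1$, and let nonnegative sequences satisfy $\rho_0=0$ and
$\rho_{j+1}^2\le((1-\epsilon)\rho_j+a_j)^2+b_j^2$. Then
\[
\|\rho\|_p\le\epsilon^{-1}\|a\|_p+\epsilon^{\kappa-1}\|b\|_p .
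\]
\end{lemma}
\begin{proof}
Starting from zero, define $f_{j+1}=(1-\epsilon)f_j+a_j$ and $g_{j+1}=((1-\epsilon)^2g_j^2+b_j^2)^{1/2}$. By induction and the triangle inequality in $\R^2$, $\rho_j\le f_j+g_j$. Young's inequality gives $\|f\|_p\le\|a\|_p/\epsilon$. For $s=\min\{p,2\}$ we have $g_{j+1}^s\le(1-\epsilon)g_j^s+b_j^s$. Young's inequality in $\ell_{p/s}$ then gives $\|g\|_p\le\epsilon^{-1/s}\|b\|_p$, and $1/s=1-\kappa$.
\end{proof}

The last lemma linearizes an arbitrary controller on a finite block of disturbances.

\begin{lemma}\label{lem:block}
Let $\mathcal K$ be an admissible controller. Let $\mathcal W$ be the space of disturbances that are constant on each of $N$ given consecutive cells and vanish elsewhere. There is a map $(\theta,w)\mapsto u$, linear in $w\in\mathcal W$, whose gains to $y$, $x$ and $u$ on $\mathcal W$ are at most $\sqrt q\,N^\kappa$ times those of $\mathcal K$. Moreover, $u|_{[0,t]}$ is determined by $\theta|_{[0,t+H]}$ and the values of $w$ on the cells that begin before $t$.
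\end{lemma}
\begin{proof}
Let $w_{ji}$ equal $e_i$ on cell $j$ and zero elsewhere. We choose an input $u_{ji}$ for each $w_{ji}$, and answer $w=\sum a_{ji}w_{ji}$ with $u=\sum a_{ji}u_{ji}$. Write $a_j=(a_{ji})_i\in\R^q$, so that $\|w\|_p=h^{1/p}\|a\|_p$. We estimate $y$; the estimates for $x$ and $u$ are identical.

If $p\le2$, let $u_{ji}$ be the response of $\mathcal K$ to $w_{ji}$. It vanishes before cell $j$, because $\mathcal K$ maps zero to zero. By H\"older's inequality,
\[
\|y\|_p\le\gamma h^{1/p}\sum_{j,i}|a_{ji}|\le\gamma\sqrt q\,N^{1-1/p}\|w\|_p .
\]

If $p>2$, take independent uniform signs $\xi_{ji}$. Let $u^\xi$ and $y^\xi$ be the responses of $\mathcal K$ to $w^\xi=\sum\xi_{ji}w_{ji}$, and set $u_{ji}=\Ex[\xi_{ji}u^\xi]$. Before cell $j$, the signal $u^\xi$ does not depend on $\xi_{ji}$, so $u_{ji}$ vanishes there. Since $\Ex[\xi_{ji}w^\xi]=w_{ji}$ and the plant is linear, $y=\Ex[(\sum a_{ji}\xi_{ji})y^\xi]$. The Cauchy--Schwarz inequality gives
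$\|y(t)\|^2\le\|a\|_2^2\,\Ex\|y^\xi(t)\|^2$.
The triangle inequality in $\mathcal L_{p/2}$ now yields
\[
\|y\|_p\le\|a\|_2\,\gamma\sqrt q\,(Nh)^{1/p}\le\gamma\sqrt q\,N^{1/2}\|w\|_p .
\]
In both cases $u_{ji}$ inherits the preview $H$ from $\mathcal K$.
\end{proof}

\section{Nonlinear Control of LPV Systems With Unmatched Uncertainties}\label{sec:control}

\subsection{Proposed control architecture}\label{sec:arch}

An {\em integrator cascade} $\mathcal P$ is a plant of the form
\begin{equation}\label{eq:cascade}
\dot z=A_z(\theta)z+B_z(\theta)u_1+E_z(\theta)w,\qquad
\dot v=F(\theta)z+u_2,\qquad
\dot y=-y+u_2,
\end{equation}
that satisfies Assumption~\ref{as:theta} and in which $\dot z=A_z(\theta)z$ is uniformly exponentially stable. The vector $v$ is a stored quantity, such as momentum, that must stay bounded. The output $y$ measures the use of an expensive actuator $u_2$ that unloads it. The baseline $u_1=0$, $u_2=-v$ satisfies Assumption~\ref{as:baseline}. For a unit vector $\phi$, let $\mathcal P_\phi$ be the cascade with $F$ replaced by $\phi^\top F$, so that its $v$, $y$ and $u_2$ are scalars.

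The architecture treats the direction of $v$ as one more scheduling variable. Its design parameters are a level $\bar\gamma>\sup_\phi\gnl(\mathcal P_\phi)$, a tolerance $\eta>0$, a period $T\ge1$ and a gain $\epsilon\in(0,1)$.

{\bf Controller Bank:} For each $\phi$, choose an admissible controller $\mathcal K_\phi$ for $\mathcal P_\phi$ with output gain at most $\bar\gamma$. Choose $M_\phi\ge1$ such that, in its closed loop,
\begin{equation}\label{eq:Mphi}
\max\{\|u_1\|_p,\ \|Fz\|_p,\ \|z\|_\infty,\ \|v-y\|_\infty\}\le M_\phi\|w\|_p .
\end{equation}
This is possible because $\|x\|_\infty\le\|x\|_p+\|\dot x\|_p$. Finitely many of the caps $\{\phi':\|\phi'-\phi\|<\eta/M_\phi\}$ cover the unit sphere. Keep the corresponding controllers, and let $\bar M$ be the largest of their constants.

{\bf Scheduling Law:} At time $jT$, let $\phi_j$ be the direction of $v_j\triangleq v(jT)$, with $\phi_j=e_1$ if $v_j=0$. Select the first controller of the bank whose cap contains $\phi_j$.

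{\bf Control Law:} On $I_j\triangleq[jT,(j+1)T)$, restart the selected controller from rest, feed it the time-shifted signals $\theta$ and $w$, and apply its component $u_1$. Apply $u_2=-\epsilon v_j/T$.

\begin{remark}
If $\bar\gamma>\sup_\phi\glin(\mathcal P_\phi)$, the bank can consist of linear single-output designs. The scheduling law is then the only nonlinear element.
\end{remark}

\subsection{A benchmark plant and a static control law}

The benchmark is the following integrator cascade, with $\Theta=[0,1]^2$ and a scalar disturbance:
\begin{equation}\label{eq:bench}
\begin{aligned}
\dot\beta&=-\beta+w, &\qquad \dot S&=-S+u_1, &\qquad \dot Q&=Q(J-I)+\theta_1(\beta I+S),\\
\dot v&=\theta_2Qe_1+u_2, & \dot y&=-y+u_2 .
\end{aligned}
\end{equation}
Here $\beta\in\R$, $S,u_1\in\mathbb S_0$, $Q\in\R^{2\times2}$ and $v,y,u_2\in\R^2$, so the order is 11. The matrix $A$ is affine in $\theta$. The matrices $B$, $E$ and $C$ are constant, $B$ has full column rank, and $B^\top E=0$. With the baseline, $A_m$ is block triangular with constant Hurwitz diagonal blocks, and hence is quadratically stable.

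The parameter $\theta_1$ loads the buffer $Q$, and $\theta_2$ transfers its content to $v$. No $S\in\mathbb S_0$ cancels a nonzero $\beta I$. However, for each unit vector $\phi$, the choice $S=-\beta(2\phi\phi^\top-I)$ gives $\phi^\top(\beta I+S)=0$. If $\phi$ is the direction of $v$, the disturbance moves $v$ sideways and changes $\|v\|$ only to second order. This suggests the static law
\begin{equation}\label{eq:static}
u_1=S-\frac{S-S_*(\beta,v)}{\epsilon},\qquad u_2=-\epsilon v,\qquad
S_*(\beta,v)\triangleq-\beta\,\frac{2vv^\top-\|v\|^2I}{\beta^2+\|v\|^2},
\end{equation}
with $S_*(0,0)=0$. The function $S_*$ is homogeneous of degree one and smooth away from the origin, so \eqref{eq:static} is globally Lipschitz. The law uses neither $w$ nor $\theta$.

\section{Stability and Performance Analysis}\label{sec:analysis}

We first show that direction scheduling approaches the optimal gain. We then separate linear from nonlinear control on the benchmark, and finally bound the separation for general plants.

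\subsection{Optimality of direction scheduling}

\begin{theorem}\label{thm:direction}
For every integrator cascade, every finite preview and every $1<p\le\infty$,
\[
\gnl(\mathcal P)=\sup_{\|\phi\|=1}\gnl(\mathcal P_\phi).
\]
The controller of Section~\ref{sec:arch} is admissible, with output gain at most $\bar\gamma+\eta+c\bar M(T^{1/p-1}+\epsilon^\kappa)$.
\end{theorem}
\begin{proof}
If $(u_1,u_2)$ is admissible for $\mathcal P$, then $(u_1,\phi^\top u_2)$ is admissible for $\mathcal P_\phi$ and produces the output $\phi^\top y$. Hence $\gnl(\mathcal P)\ge\gnl(\mathcal P_\phi)$. The reverse inequality follows from the gain bound: fix $\bar\gamma$ and $\eta$, let $T\to\infty$ and $\epsilon\to0$, and then decrease $\bar\gamma$ and $\eta$.

To prove the gain bound, let $\Gamma=T^{1-1/p}$ and let $\omega_j$ be the $\mathcal L_p$ norm of $w$ on $I_j$. On $I_j$ write $z=z^j+\tilde z$, where $z^j$ is the response from rest to the inputs on $I_j$. The remainder $\tilde z$ is the sum of the free motions issuing from $z^i((i+1)T)$, $i<j$. By \eqref{eq:Mphi} and the stability of $A_z$, there is $\mu>0$ such that
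\[
\tau_j\triangleq\int_{I_j}\|F\tilde z\|\le c\bar M\sum_{i<j}e^{-\mu(j-i-1)T}\omega_i .
\]
Since $T\ge1$, this gives $\|\tau\|_p\le c\bar M\|w\|_p$.

Let $\mathcal K_\phi$ be the controller selected on $I_j$. Up to a time shift, $z^j$ is part of a closed-loop trajectory of $\mathcal P_\phi$, driven by a disturbance of norm $\omega_j$. In that loop, $\frac d{dt}(v-y)=\phi^\top Fz+y$. Therefore \eqref{eq:Mphi} and H\"older's inequality give
\[
\Big|\int_{I_j}\phi^\top Fz^j\Big|\le(\bar\gamma\Gamma+\bar M)\omega_j,\qquad
\int_{I_j}\|Fz^j\|\le M_\phi\Gamma\omega_j .
\]
As $\|\phi_j-\phi\|<\eta/M_\phi$, it follows that
\[
\phi_j^\top\!\int_{I_j}Fz\le a_j\triangleq\big((\bar\gamma+\eta)\Gamma+\bar M\big)\omega_j+\tau_j,\qquad
\int_{I_j}\|Fz\|\le b_j\triangleq\bar M\Gamma\omega_j+\tau_j .
\]
In the actual plant, $v_{j+1}=(1-\epsilon)v_j+\int_{I_j}Fz$. Expanding $\|v_{j+1}\|^2$ shows that $\rho_j=\|v_j\|$ satisfies the hypothesis of Lemma~\ref{lem:recursion}. Consequently,
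\[
\|y\|_p\le\|u_2\|_p=\frac{\epsilon}{\Gamma}\|\rho\|_p
\le\big(\bar\gamma+\eta+c\bar M(\Gamma^{-1}+\epsilon^\kappa)\big)\|w\|_p .
\]
Admissibility follows from $\|u_1\|_p\le\bar M\|w\|_p$, the stability of $A_z$, and the bound $\|v(t)\|\le\rho_j+b_j$ on $I_j$.
\end{proof}

\subsection{Separation of linear and nonlinear control}

For the benchmark, the inputs $u_1=-w(2\phi\phi^\top-I)$ and $u_2=0$ give $\phi^\top Q\equiv0$, and so decouple $\mathcal P_\phi$ exactly. Theorem~\ref{thm:direction} therefore gives $\gnl=0$ for $p>1$. The next lemma, proved in the Appendix, obtains this by static feedback and with explicit rates.

\begin{lemma}\label{lem:static}
Let $0<\epsilon\le1/4$. The law \eqref{eq:static} makes \eqref{eq:bench} globally exponentially stable for $w=0$, uniformly over all measurable $\theta$ with values in $\Theta$. For $x(0)=0$, all such $\theta$ and all $1\le p\le\infty$,
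\[
\|y\|_p\le c\,\epsilon^{\kappa}\|w\|_p,\qquad
\|x\|_p\le c\,\epsilon^{\kappa-1}\|w\|_p,\qquad
\|u\|_p\le c\|w\|_p,
\]
where $c$ is an absolute constant.
\end{lemma}

A linear controller cannot imitate this law, because its response to a new disturbance cannot depend on the direction in which earlier disturbances have moved $v$.

\begin{lemma}\label{lem:floor}
There is an absolute constant $c_0>0$ such that, for all $1\le p\le\infty$, every admissible linear controller for \eqref{eq:bench} has
\[
\gamma\ge\gamma_0\triangleq c_0\,\frac{\min\{1,\nu/\pi\}^2\,e^{-H}}{H+2+2\pi}.
\]
\end{lemma}
\begin{proof}
Let $\psi(s)=\sin\pi s$ on $[0,1]$ and $\psi=0$ elsewhere. Put $\lambda=\min\{1,\nu/\pi\}$ and $P=H+2+2\pi$, and fix an integer $N\ge1$.

{\it Step 1: parameter trajectories.} Let $\alpha_0,\dots,\alpha_{2N-1}$ be independent and uniform on $\{0,\pi/2,\pi,3\pi/2\}$, and set
\[
\theta_1(t)=\lambda\sum_{l=0}^{2N-1}\psi(t-lP),\qquad
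\theta_2(t)=\lambda\sum_{l=0}^{2N-1}e^{\alpha_l-2\pi}\,\psi(t-lP-1-H-\alpha_l).
\]
There are finitely many realizations, and each satisfies Assumption~\ref{as:theta}. The restriction of $\theta$ to $[0,lP+1+H]$ depends only on $\alpha_0,\dots,\alpha_{l-1}$.

On $[lP+1,(l+1)P]$ we have $\theta_1=0$, so $Q(t)=Q(lP+1)e^{(J-I)(t-lP-1)}$ whatever the inputs are. Hence
\begin{equation}\label{eq:transfer}
\int_{lP}^{(l+1)P}\theta_2Qe_1\,dt=\|d\|\,Q(lP+1)\,\sigma_l,
\end{equation}
where
\[
d\triangleq\lambda e^{-2\pi}e^{(J-I)H}\int_0^1\psi(s)e^{(J-I)s}e_1\,ds,\qquad
\sigma_l\triangleq e^{J\alpha_l}\frac{d}{\|d\|}.
\]
The integral defining $d$ has a positive first component, so $d\ne0$. The unit vectors $\sigma_l$ are independent, with $\Ex\sigma_l=0$ and $\Ex\sigma_l\sigma_l^\top=I/2$.

{\it Step 2: pulse responses.} Let $Q_l^j$ be the closed-loop value of $Q(lP+1)$ for the disturbance $\psi(\cdot-jP)$. It depends only on $\alpha_0,\dots,\alpha_{l-1}$, and it vanishes if $j>l$.

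For $j=l$, the state is zero at time $lP$, and $\beta(lP+s)=\beta_0(s)\triangleq\int_0^se^{-(s-s')}\psi(s')\,ds'$. Every $S\in\mathbb S_0$ satisfies $\tr S=\tr(SJ)=0$, and thus $\tr(Se^{Jt})=0$. The control therefore has no effect on the trace:
\[
\tfrac12\tr Q_l^l=k\triangleq\lambda\int_0^1\psi(s)\beta_0(s)e^{-(1-s)}\cos(1-s)\,ds>0 .
\]
The vector $\sigma_l$ is independent of $Q_l^j$ and $\sigma_0,\dots,\sigma_{l-1}$ jointly. It follows that
\begin{equation}\label{eq:corr}
\Ex\big[\sigma_j^\top Q_l^j\sigma_l\big]=\begin{cases}k,&j=l,\\0,&j\ne l.\end{cases}
\end{equation}

{\it Step 3: two disturbances on the same trajectory.} For each realization of $\theta$ and $i=1,2$, let
\[
w^i(t)=\sum_{j=0}^{N-1}(e_i^\top\sigma_j)\,\psi(t-jP),\qquad\text{so that}\quad\|w^i\|_p\le N^{1/p}.
\]
Denote the resulting signals by $v^i$ and $y^i$. By linearity of the controller, the resulting value of $Q(lP+1)$ is $\sum_{j<N}(e_i^\top\sigma_j)Q_l^j$.

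Let $t\in[KP,KP+1]$ with $N\le K<2N$, and note that $\theta_2=0$ on this interval. We integrate $\frac d{dt}(v-y)=\theta_2Qe_1+y$ and use \eqref{eq:transfer} and \eqref{eq:corr} to obtain
\[
\Ex\sum_{i=1}^2e_i^\top\Big(v^i(t)-y^i(t)-\int_0^ty^i\Big)
=\|d\|\sum_{l<K}\sum_{j<N}\Ex\big[\sigma_j^\top Q_l^j\sigma_l\big]=Nk\|d\| .
\]
These times $t$ form a subset of $[0,2NP]$ of measure $N$. H\"older's inequality gives
\[
\int_0^{2NP}\|v^i-y^i\|\le2M(2NP)^{1-1/p}N^{1/p}\le4NPM .
\]
Averaging over $t$ therefore yields
\begin{equation}\label{eq:floor}
Nk\|d\|\le8PM+\Ex\sum_{i=1}^2\int_0^{2NP}\|y^i\| .
\end{equation}
Again by H\"older's inequality, the last term is at most $4NP\gamma$. Dividing by $N$ and letting $N\to\infty$ gives $\gamma\ge k\|d\|/(4P)$. Finally, $k\|d\|$ is an absolute constant times $\lambda^2e^{-H}$.
\end{proof}

\begin{theorem}\label{thm:gap}
For the plant \eqref{eq:bench}, every rate bound $\nu>0$, every finite preview $H$ and every $1<p\le\infty$,
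\[
\gnl=0<\gamma_0\le\glin .
\]
The static feedbacks \eqref{eq:static} approach $\gnl$ as $\epsilon\to0$, with input gain bounded independently of $\epsilon$.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:static} and~\ref{lem:floor}, noting that $\kappa>0$ for $p>1$.
\end{proof}

\begin{remark}
One scheduling parameter suffices if piecewise affine dependence is allowed. Take $\vartheta\in[-1,1]$, $\theta_1=\max\{\vartheta,0\}$ and $\theta_2=\max\{-\vartheta,0\}$. The trajectories of Step~1 satisfy $\theta_1\theta_2=0$, so both lemmas still apply. This plant is a linear interpolation of three LTI models.
\end{remark}

\begin{remark}
Analysis at frozen parameter values does not reveal the obstruction. For constant $\theta$, let $\phi$ be the direction of $(I-J)^{-1}e_1$, and take $u_1=-w(2\phi\phi^\top-I)$ and $u_2=0$. The transfer function from $w$ to $Qe_1$ then vanishes at the origin. This linear controller is admissible for the frozen plant and gives $y\equiv0$.
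\end{remark}

\subsection{A converse for general LPV plants}

The law \eqref{eq:static} obtains a small output by allowing $v$ to become large. The next theorem shows that such a cost is unavoidable whenever $\glin>0$.

\begin{theorem}\label{thm:converse}
Let the plant \eqref{eq:plant} satisfy Assumptions~\ref{as:theta} and~\ref{as:baseline}, and let $1\le p\le\infty$ and $H<\infty$. Every admissible controller, with output gain $\gamma$ and state gain $M$, satisfies
\begin{equation}\label{eq:tradeoff}
\glin^{\,1+\kappa}\le c\,\gamma^{1-\kappa}M^{\kappa}.
\end{equation}
For $p=1$ we have $\glin\le\sqrt q\,\gnl$. In particular, the two values then coincide for a scalar disturbance.
\end{theorem}
\begin{proof}
Fix $h\in(0,1]$ and an integer $N\ge1$, and put $T=Nh$. Let $w^k$ equal $\bar w$ on $[kT,(k+1)T)$ and zero elsewhere. Let $(x^k,u^k,y^k)$ be the response to $w^k$ provided by Lemma~\ref{lem:block}; it vanishes before $kT$. Let $\chi_k$ equal one up to $(k+1)T$, equal zero from $(k+2)T$ on, and be affine in between. Define
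\[
\hat x=\sum_k\chi_kx^k,\qquad u=\sum_k\chi_ku^k+K_x(\theta)(x-\hat x).
\]
This is a linear controller with preview $H$. Since $\chi_kw^k=w^k$, the error $e=x-\hat x$ obeys
\[
\dot e=A_me+E(w-\bar w)-\sum_k\dot\chi_kx^k .
\]
In each of these sums, the terms with even $k$ have disjoint supports, as do those with odd $k$. Lemma~\ref{lem:block} therefore gives
\[
\|C\hat x\|_p\le2\sqrt q\,N^\kappa\gamma\|w\|_p,\qquad
\Big\|\sum_k\dot\chi_kx^k\Big\|_p\le2\sqrt q\,N^\kappa\frac MT\|w\|_p,
\]
and it gives finite gains to $\hat x$ and $\sum_k\chi_ku^k$. By Lemma~\ref{lem:average}, the controller is admissible and
\begin{equation}\label{eq:hN}
\glin\le c\Big[h+N^\kappa\Big(\gamma+\frac{M}{Nh}\Big)\Big].
\end{equation}

If $\gamma=0$, let $N\to\infty$ and then $h\to0$ to get $\glin=0$. Otherwise take $N=\lceil M/(\gamma h)\rceil$. Because $\gamma\le M\max_\Theta\|C\|$, we have $N\le cM/(\gamma h)$. With $\Pi=\gamma^{1-\kappa}M^\kappa$, inequality \eqref{eq:hN} becomes $\glin\le c(h+h^{-\kappa}\Pi)$. If $\Pi\le1$, the choice $h=\Pi^{1/(1+\kappa)}$ proves \eqref{eq:tradeoff}. If $\Pi>1$, then \eqref{eq:tradeoff} follows from $\glin\le c$.

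For $p=1$, repeat the construction with $N=1$ and $\chi_k\equiv1$. Since $\sum_k\|w^k\|_1\le\|w\|_1$, the triangle inequality gives admissibility and $\glin\le\sqrt q\,\gamma+ch$. Let $h\to0$ and take the infimum over $\gamma$.
\end{proof}

\begin{remark}
Suppose that $\glin>0$ and $p>1$. By \eqref{eq:tradeoff}, the output gain is at least a positive constant times $M^{-1}$ for $p\ge2$, and times $M^{-(p-1)}$ for $p\le2$. Lemma~\ref{lem:static} gives $\gamma^{1-\kappa}M^\kappa\le c$ with $\gamma\to0$, so both exponents are exact. The theorem also says when linear design loses nothing: for $p\ge2$, if some admissible controllers achieve $\gamma M\to0$, then $\glin=0$. We do not claim that the power of $\glin$ in \eqref{eq:tradeoff} is optimal.
\end{remark}

\section{Application to Robust Adaptive Control}\label{sec:application}

\subsection{The $\mathcal L_1$ adaptive controller}

Apply the architecture of \cite{Zhao} to \eqref{eq:bench} with unit input gain, zero reference, zero initial state and uncertainty $f(t,x)=Ew(t)$. The ideal output is zero, so $y$ is the tracking error. The state predictor, the piecewise-constant adaptive law and the control law are all linear along each parameter trajectory. The disturbances of Step~3 satisfy $|w|\le1$ and $|\dot w|\le\pi$, and so belong to the uncertainty class of \cite[Assumptions~2--4]{Zhao}.

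By the proof of Lemma~\ref{lem:floor}, any such design that keeps the state uniformly bounded over this class has a worst-case error of at least $\gamma_0$. This holds for every sampling time, filter and linear feedforward mapping. The law \eqref{eq:static} reduces the same error to $c\sqrt\epsilon$.

\subsection{Penalized inputs and perturbed plants}

An arbitrarily large ratio persists when all states and inputs are penalized and the plant is perturbed. Let $y_\delta=(y,\delta x,\delta u)$. We may pad the matrix $E$ of the benchmark with zero columns, which affects neither Lemma~\ref{lem:static} nor Lemma~\ref{lem:floor}. The perturbed plants can then have uncertainty in every unmatched direction, as in \cite{Zhao}.

\begin{corollary}\label{cor:open}
Fix $\nu$, $H$ and $p>1$, and let $\delta>0$ be sufficiently small. Consider any plant satisfying Assumption~\ref{as:theta} whose matrices are within $\delta^2$ of those of \eqref{eq:bench} on $\Theta$. Every admissible linear controller has gain at least $\gamma_0/2$ to $y_\delta$, while some admissible controller has gain at most $c\delta^\kappa$ to $y_\delta$.
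\end{corollary}
\begin{proof}
On the benchmark, the two lemmas with $\epsilon=\delta$ give the bounds $\gamma_0$ and $c\delta^\kappa$. For small $\delta$, the baseline of the benchmark quadratically stabilizes both plants.

Take an admissible controller for either plant, with signals $(x,u)$ and gain $g$ to $y_\delta$. On the other plant, marked by primes, apply $u'=u+K_x(x'-x)$. This preserves linearity and preview. The difference $e=x'-x$ satisfies
\[
\dot e=(A'+B'K_x)e+(A'-A)x+(B'-B)u+(E'-E)w .
\]
The gains to $x$ and $u$ are at most $g/\delta$, so $\|e\|_p\le c(\delta g+\delta^2)\|w\|_p$. The new gain to $y_\delta$ is thus at most $(1+c\delta)g+c\delta^2$. Using this in both directions proves the claims.
\end{proof}

\subsection{Uncertainties with memory}

The performance gap becomes a gap in robust boundedness for uncertainties that depend on past outputs. Consider locally bounded disturbances such that
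\begin{equation}\label{eq:memory}
|w(t)|\le1+L\sup_{s\le t}\|y(s)\| .
\end{equation}
This is the type of bound used in small-gain arguments with the PPG. The class is larger than that of memoryless Lipschitz functions of $y$. Controllers extend to such disturbances by causality.

\begin{corollary}\label{cor:robust}
Consider \eqref{eq:bench} with $p=\infty$. For every $L$, the law \eqref{eq:static} with $\epsilon$ small enough keeps $x$ uniformly bounded under \eqref{eq:memory}. If $L\ge2/\gamma_0$, then for every admissible linear controller there are a parameter trajectory and a disturbance satisfying \eqref{eq:memory} for which $y$ is unbounded.
\end{corollary}
\begin{proof}
Let $Y(t)=\sup_{s\le t}\|y(s)\|$. Lemma~\ref{lem:static} and causality give $Y\le c\sqrt\epsilon\,(1+LY)$. If $cL\sqrt\epsilon\le1/2$, this bounds $Y$, hence $w$, and hence $x$.

Now fix a linear controller. For large $N$, inequality \eqref{eq:floor} shows that one of the test pairs $(\theta,w^i)$ produces $\|y(t)\|\ge\gamma_0/2$ at some $t\le2NP$. Both signals in this pair vanish at time zero and after $2NP$.

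Suppose that $\theta$ and $w$ have been chosen up to a time $t_k$ with $\theta(t_k)=0$. Keep both at zero until $t_k+H$, so that later choices cannot alter the solution on $[0,t_k]$. For continuations of $\theta$, and disturbances that start after $t_k+H$, the controller is again admissible and linear. It therefore has a test pair as above. Append that pair, with its disturbance multiplied by $\pm(1+LY(t_k))$. This respects \eqref{eq:memory}. By linearity, one of the two signs gives
\[
Y(t_{k+1})\ge(1+LY(t_k))\gamma_0/2\ge Y(t_k)+\gamma_0/2
\]
at the end $t_{k+1}$ of the test. Repeating the step makes $Y$ unbounded.
\end{proof}

\section{Conclusion}

This paper showed that linear gain-scheduled control can be infinitely worse than nonlinear control in every induced $\mathcal L_p$ gain with $p>1$, even though the scheduling parameter is measured. The residual left by unmatched uncertainties can therefore be due entirely to the linearity of the compensator. Under Assumptions~\ref{as:theta} and~\ref{as:baseline}, removing such a residual requires the state gain to grow, and we found the smallest possible order of that growth. For integrator cascades, scheduling on the direction of the integrator state approaches the optimal gain.

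The benchmark was constructed to isolate the effect, and we have not estimated its size in flight control models. The smallest order at which the gap is unbounded, and the case of one parameter entering affinely, remain open.

\begin{thebibliography}{99}
\bibitem{RS} W. J. Rugh and J. S. Shamma, ``Research on gain scheduling,'' {\it Automatica}, vol.~36, 2000.
\bibitem{Wu} F. Wu, X. H. Yang, A. Packard, and G. Becker, ``Induced $L_2$-norm control for LPV systems with bounded parameter variation rates,'' {\it Int. J. Robust Nonlinear Control}, vol.~6, 1996.
\bibitem{AA} P. Apkarian and R. J. Adams, ``Advanced gain-scheduling techniques for uncertain systems,'' {\it IEEE Trans. Control Syst. Technol.}, vol.~6, 1998.
\bibitem{LD} J.-W. Lee and G. E. Dullerud, ``Optimal disturbance attenuation for discrete-time switched and Markovian jump linear systems,'' {\it SIAM J. Control Optim.}, vol.~45, 2006.
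\bibitem{Xargay} E. Xargay, N. Hovakimyan, and C. Cao, ``$\mathcal L_1$ adaptive controller for multi-input multi-output systems in the presence of nonlinear unmatched uncertainties,'' in {\it Proc. American Control Conf.}, 2010.
\bibitem{Zhao} P. Zhao, S. Snyder, N. Hovakimyan, and C. Cao, ``Robust adaptive control of linear parameter-varying systems with unmatched uncertainties,'' arXiv:2010.04600.
\bibitem{Tao} R. Tao, P. Zhao, I. Kolmanovsky, and N. Hovakimyan, ``Robust adaptive MPC in the presence of nonlinear time-varying uncertainties: An uncertainty compensation approach,'' arXiv:2603.00283, 2026.
\bibitem{KP} P. P. Khargonekar and K. R. Poolla, ``Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers,'' {\it Systems Control Lett.}, vol.~6, 1986.
\bibitem{BB} T. Ba\c{s}ar and P. Bernhard, {\it $H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd ed. Birkh\"auser, 1995.
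\bibitem{DS} M. A. Dahleh and J. S. Shamma, ``Rejection of persistent bounded disturbances: Nonlinear controllers,'' {\it Systems Control Lett.}, vol.~18, 1992.
\bibitem{BIP} D. Bertsimas, D. A. Iancu, and P. A. Parrilo, ``Optimality of affine policies in multistage robust optimization,'' {\it Math. Oper. Res.}, vol.~35, 2010.
\bibitem{Stoorvogel} A. A. Stoorvogel, ``Nonlinear $L_1$ optimal controllers for linear systems,'' {\it IEEE Trans. Autom. Control}, vol.~40, 1995.
\bibitem{Petersen} I. R. Petersen, ``Quadratic stabilizability of uncertain linear systems: Existence of a nonlinear stabilizing control does not imply existence of a linear stabilizing control,'' {\it IEEE Trans. Autom. Control}, vol.~30, 1985.
\bibitem{BM} F. Blanchini and A. Megretski, ``Robust state feedback control of LTV systems: Nonlinear is better than linear,'' {\it IEEE Trans. Autom. Control}, vol.~44, 1999.
\bibitem{SHW} A. Shakouri, M. Heidema, and H. J. van Waarde, ``Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback,'' arXiv:2608.19010, 2026.
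\bibitem{BMM} F. Blanchini, S. Miani, and F. Mesquine, ``A separation principle for linear switching systems and parametrization of all stabilizing controllers,'' {\it IEEE Trans. Autom. Control}, vol.~54, 2009.
\bibitem{SX} J. S. Shamma and D. Xiong, ``Set-valued methods for linear parameter varying systems,'' {\it Automatica}, vol.~35, 1999.
\bibitem{Willems} J. C. Willems, ``Almost invariant subspaces: An approach to high gain feedback design, Part~I,'' {\it IEEE Trans. Autom. Control}, vol.~26, 1981.
\bibitem{Blackwell} D. Blackwell, ``An analog of the minimax theorem for vector payoffs,'' {\it Pacific J. Math.}, vol.~6, 1956.
\bibitem{Uchiyama} A. Uchiyama, ``A constructive proof of the Fefferman--Stein decomposition of BMO$(\R^n)$,'' {\it Acta Math.}, vol.~148, 1982.
\bibitem{Larson} D. R. Larson, ``Reflexivity, algebraic reflexivity and linear interpolation,'' {\it Amer. J. Math.}, vol.~110, 1988.
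\bibitem{BP} F. Blanchini and F. A. Pellegrino, ``Relatively optimal control and its linear implementation,'' {\it IEEE Trans. Autom. Control}, vol.~48, 2003.
\end{thebibliography}

\appendix[Proof of Lemma~\ref{lem:static}]

In this proof $c$ is absolute and $x(0)$ is arbitrary. Solutions exist for all time and are unique, because the feedback is globally Lipschitz. From the definition of $S_*$,
\begin{equation}\label{eq:Sstar}
\|S_*\|\le|\beta|,\qquad
\|(\beta I+S_*)v\|=\frac{|\beta|^3\|v\|}{\beta^2+\|v\|^2}\le\frac{\beta^2}{2},\qquad
\frac{d}{ds}S_*(\beta,sv)\Big|_{s=1}=\frac{2\beta^2S_*}{\beta^2+\|v\|^2}.
\end{equation}

{\it Step 1: the fast states.} Define the envelope
\[
m(t)\triangleq e^{-t/4}\|x(0)\|+\int_0^te^{-(t-s)/4}|w(s)|\,ds .
\]
It satisfies
\begin{equation}\label{eq:m}
m(s)\le e^{(t-s)/4}m(t),\qquad s\le t .
\end{equation}
Clearly $|\beta|\le m$. The closed loop has $\dot S=-(S-S_*)/\epsilon$, and $\|e^{(J-I)t}\|=e^{-t}$. Variation of constants and \eqref{eq:m} give first $\|S\|\le cm$ and then $\|Q\|\le cm$.

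{\it Step 2: the tracking error.} The closed loop has $\dot v=\theta_2Qe_1-\epsilon v$. By the last identity in \eqref{eq:Sstar}, the term $-\epsilon v$ contributes at most $2\epsilon|\beta|$ to $\|\dot S_*\|$. The other contributions are bounded using the Lipschitz constant of $S_*$. Hence $\|\dot S_*\|\le c(|w|+m)$ almost everywhere. (On the set where $(\beta,v)=0$, we have $\dot S_*=0$ almost everywhere.) The error $\tilde S=S-S_*$ therefore satisfies
\begin{equation}\label{eq:Stilde}
\|\tilde S(t)\|\le ce^{-t/\epsilon}\|x(0)\|+c\int_0^te^{-(t-s)/\epsilon}\big(|w(s)|+m(s)\big)\,ds .
\end{equation}
The convolution of $e^{-t/2}$ with $e^{-t/\epsilon}$ is at most $2\epsilon e^{-t/2}$. Together with \eqref{eq:m}, this gives
\begin{equation}\label{eq:Sint}
\int_0^te^{-(t-s)/2}\|\tilde S(s)\|\,ds\le c\epsilon\,m(t).
\end{equation}

{\it Step 3: the radial component.} Solving the equation for $v$ backward from time $t$, and using \eqref{eq:m} and $\epsilon\le1/4$, we find for $s\le t$ that
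\begin{equation}\label{eq:back}
\|v(s)\|\le e^{(t-s)/4}\big(\|v(t)\|+c(t-s)m(t)\big)\le ce^{(t-s)/2}\big(\|v(t)\|+m(t)\big).
\end{equation}
The vector $r=Q^\top v$ obeys
\[
\dot r=-\big((1+\epsilon)I+J\big)r+\theta_1(\beta I+S_*)v+\theta_1\tilde Sv+\theta_2Q^\top Qe_1 .
\]
By \eqref{eq:Sstar} and Step~1, the forcing has norm at most $cm^2+\|\tilde S\|\|v\|$. Variation of constants with \eqref{eq:m}, \eqref{eq:Sint} and \eqref{eq:back} yields
\[
\|r(t)\|\le cm(t)^2+c\epsilon\,m(t)\|v(t)\| .
\]
Since $c\epsilon m\|v\|\le\frac\epsilon2\|v\|^2+\frac{c^2\epsilon}{2}m^2$, we conclude that
\begin{equation}\label{eq:energy}
\frac d{dt}\|v\|^2=2\theta_2e_1^\top r-2\epsilon\|v\|^2\le-\epsilon\|v\|^2+cm^2 .
\end{equation}
For $w=0$, inequality \eqref{eq:energy}, Step~1 and the equation $\dot y=-y-\epsilon v$ give $\|x(t)\|\le ce^{-\epsilon t/2}\|x(0)\|$.

{\it Step 4: the gains.} Let $x(0)=0$, so that $\|m\|_p\le4\|w\|_p$. Let $m_j$ be the $\mathcal L_p$ norm of $m$ on $[j+1,j+2]$. By \eqref{eq:m}, $m\le e^{1/2}m_j$ on $[j,j+1]$. Then \eqref{eq:energy} gives
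\[
\|v(t)\|^2\le e^{-\epsilon(t-j)}\|v(j)\|^2+cm_j^2,\qquad j\le t\le j+1 .
\]
As $e^{-\epsilon/2}\le1-\epsilon/4$, Lemma~\ref{lem:recursion} applies to $\rho_j=\|v(j)\|$, with $a=0$ and with $\epsilon/4$ in place of $\epsilon$. Combined with the preceding display, it gives $\|v\|_p\le c\epsilon^{\kappa-1}\|w\|_p$. Hence
\[
\|y\|_p\le\|u_2\|_p=\epsilon\|v\|_p\le c\epsilon^\kappa\|w\|_p,
\]
and Step~1 completes the bound on $x$. Finally, \eqref{eq:Stilde} gives $\|\tilde S\|_p\le c\epsilon\|w\|_p$. Thus $u_1=S-\tilde S/\epsilon$ satisfies $\|u_1\|_p\le c\|w\|_p$. \hfill$\square$

\end{document}
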